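# The price of robustness against ignored nuisance variables in binary regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign-flipping score test is asymptotically as powerful as the parametric score test and tolerates misspecified variances. It has also been suggested as a safeguard against ignored nuisance variables. We determine how far that kind of robustness can go for binary responses, with an analytic link, a fixed number of bounded covariates and continuous nuisance covariates. A test must keep its level when the linear predictor contains an unobserved variable, independent of all covariates, with standard deviation at most $\tau_n=O(1)$. Robustness is free if $\tau_n\ll n^{-1/4}$. In logistic regression, as soon as $\tau_n\gg n^{-1/4}$, the best local power is that of a model with a completely unknown link. The cause is the self-decomposability of the logistic distribution. In probit regression the same price is paid in steps, at $\tau_n=n^{-1/4},n^{-1/8},n^{-1/12},\dots$. Between these thresholds, a modified sign-flipping test attains the bounds whenever they exceed the level.

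## 1 Introduction

Regression models rarely contain every variable that affects the response. If an ignored variable is independent of the covariates, then it is not a confounder, and one may hope that testing is unaffected. We ask how much power it costs to guarantee this.

Hemerik, Goeman and Finos (2020) test a coefficient in a generalized linear model by sign-flipping effective score contributions. Under the correct model, their test is asymptotically equivalent to the parametric score test as the number of flips grows. They aim at robustness against overdispersion, heteroscedasticity and ignored nuisance variables. De Santis et al. (2025) proved robustness against general variance misspecification, given a correct mean model, and Panarotto et al. (2026) constructed confidence intervals on this basis. Thus the first two kinds of robustness cost no local power. The third is different, because an ignored variable also changes the mean.

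The bias that such a variable causes in standard estimators has been studied by Gail et al. (1984) and Neuhaus and Jewell (1993). For special covariate distributions it merely rescales the slopes (Ruud, 1983; Li and Duan, 1989). For general designs, earlier work suggests two answers to our question. If the ignored variable is small, a Taylor expansion as in Cox (1983) and Chesher (1984) points to one extra nuisance parameter, its variance. If the variable and the coefficients are unrestricted, the link is effectively unknown, and the information bound of Chamberlain (1986) and Cosslett (1987) applies; see also Klein and Spady (1993).

We compute the power envelope over all tests when the standard deviation of the ignored variable is at most $\tau_n$. Let $I_0$ be the usual effective information and $I_\infty$ the information under an unknown link. Under Assumptions 1 and 2 below, the information available to a robust test is as follows. Here $I_0\ge I_1\ge I_2\ge\cdots$ decreases to $I_\infty$.

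| Bound on the standard deviation | Logit, complementary log-log, Cauchy | Probit |
|---|---|---|
| $\tau_n\ll n^{-1/4}$ | $I_0$ | $I_0$ |
| $n^{-1/(4m)}\ll\tau_n\ll n^{-1/(4m+4)}$, $m\ge1$ | $I_\infty$ | $I_m$ |
| $\tau_n=n^{-o(1)}$, bounded | $I_\infty$ | $I_\infty$ |

In logistic regression, a vanishingly small ignored variable therefore costs infinitely many nuisance parameters. If $I_\infty<I_0$ and $\tau_n\gg n^{-1/4}$, then every test that is efficient in the logistic model has worst-case size tending to 1. This includes the sign-flipping test, and no refinement can remove the problem without losing power.

Several ingredients are known. Wang and Louis (2003) found the random intercepts that preserve the logistic form. Moment matching is standard for mixtures (Heinrich and Kahn, 2018), and power bounds for tangent cones appear in Rieder (2000). Our contribution is to identify the cones that ignored variables generate and to show that the resulting bounds are sharp.

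Section 2 introduces the model. Section 3 gives the power envelopes and an example in which the $\sqrt n$ rate is lost. Section 4 provides a test that attains the envelopes. The appendices contain the proofs.

## 2 Models with an ignored nuisance variable

Let $h$ be the inverse link. The user's model has mean $h(\beta X+\gamma'Z)$, where $Z$ includes an intercept, and the hypothesis is $H_0:\beta=0$. The true linear predictor also contains an unobserved $U$, independent of $(X,Z)$.

### 2.1 Links that absorb the ignored variable

For some links, averaging over $U$ only changes $\gamma$. The following elementary fact is a variant of the characterization of Gail et al. (1984).

**Proposition 1.** *Let $h:\mathbb R\to\mathbb R$ be continuously differentiable with $h'>0$. The map $t\mapsto h^{-1}\{\mathbb Eh(t+U)\}$ is affine for every bounded $U$ if and only if $h(t)=A+Bt$ or $h(t)=A+Be^{Ct}$. In these cases the map is a translation.*

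The simulations with ignored nuisance in Hemerik et al. (2020, Section 5.2) use the log link. The intercept then absorbs $U$, as those authors suspected. A distribution function $h$ never has this property, so binary regression needs its own analysis.

### 2.2 The power envelope

From now on, $(X_i,Z_i,Y_i)$, $1\le i\le n$, are i.i.d. and $Y_i\in\{0,1\}$. The following two assumptions are in force throughout.

**Assumption 1.** The function $h$ is a distribution function with $h'>0$. It extends to a bounded analytic function on a complex strip around $\mathbb R$.

**Assumption 2.** The covariates $X\in\mathbb R$ and $Z=(1,Z^1,\dots,Z^k)'$ are bounded and their law does not depend on $n$. The vector $(Z^1,\dots,Z^k)$ has a Lebesgue density. The parameter $\gamma$ lies in a compact convex set $\Gamma$. The point $\gamma_0$ is interior to $\Gamma$, and $\eta=\gamma_0'Z$ is not constant.

The logit, probit, complementary log-log and Cauchy links satisfy Assumption 1. The covariate $X$ may be discrete.

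Under $H_0$, the probability $\mathbb P(Y=1\mid X,Z)$ belongs to
$$
\mathcal N(\tau)=\big\{z\mapsto\mathbb Eh(\gamma'z+U):\ \gamma\in\Gamma,\ \mathbb EU=0,\ \mathbb EU^2\le\tau^2\big\}.
$$
Fix $\alpha\in(0,1/2)$. Let $\pi_n(\tau,\beta)$ be the supremum of the power against $h(\eta+\beta X)$, over all tests of level $\alpha$ on $\mathcal N(\tau)$. Power is thus measured when the user's model is correct. The tests in this supremum may depend on $\beta$, $\gamma_0$ and the law of the covariates.

Sequences $\tau_n$ are always bounded, and $a_n\ll b_n$ means $a_n/b_n\to0$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, we say that the *robust information* is $I$ if
$$
\pi_n(\tau_n,\xi/\sqrt n)\to\Phi(\xi\sqrt I-z_\alpha)\quad\text{for every }\xi>0. \tag{1}
$$
Negative alternatives are covered by replacing $X$ with $-X$.

Write $\mu=h(\eta)$ and $V=\mu(1-\mu)$. For functions of the covariates, use the inner product $\langle f,g\rangle=\mathbb E(fg/V)$ and its norm $\|\cdot\|$. Let $L^2(\eta)$ be the subspace of functions of $\eta$. For a closed convex cone $K$, put
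$$
I(K)=\min_{g\in K}\|Xh'(\eta)-g\|^2 .
$$
We need the cones
$$
\begin{aligned}
K_0&=\{\delta'Z\,h'(\eta):\delta\in\mathbb R^{k+1}\},\\
K_1&=\overline{K_0+\operatorname{cone}\{h(\eta+u)-h(\eta):u\in\mathbb R\}},\\
K_\infty&=K_0+L^2(\eta),
\end{aligned}
$$
where "cone" denotes finite nonnegative combinations. Write $I_m=I(K_m)$. If $k=1$, then $I_\infty=\mathbb E\{h'(\eta)^2\operatorname{var}(X\mid Z)/V\}$. In that case $I_\infty<I_0$ exactly when $\mathbb E(X\mid Z)$ is not linear in $Z$.

## 3 The price of robustness

### 3.1 General links

The first threshold is the same for all links.

**Theorem 2.**

*(a) If $\tau_n\ll n^{-1/4}$, the robust information is $I_0$.*

*(b) If $n^{-1/4}\ll\tau_n\ll n^{-1/8}$, the robust information is $I_1$.*

*(c) If $\tau_n\gg n^{-1/4}$, every limit point of $\pi_n(\tau_n,\xi/\sqrt n)$ lies between $\Phi(\xi\sqrt{I_\infty}-z_\alpha)$ and $\Phi(\xi\sqrt{I_1}-z_\alpha)$.*

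A test that does not give up this power loses all control of its worst-case size.

**Corollary 3 (Efficient tests).** *Let $\tau_n\gg n^{-1/4}$ and $I_1<I_0$. Consider tests with asymptotic level $\alpha$ under $h(\eta+\delta'Z/\sqrt n)$ for every $\delta$. If their power against $\beta=\xi/\sqrt n$ tends to $\Phi(\xi\sqrt{I_0}-z_\alpha)$ for some $\xi>0$, then their size on $\mathcal N(\tau_n)$ tends to 1.*

*Unless $I_\infty=I_0$, the condition $I_1<I_0$ holds for at least one of $X$ and $-X$.*

### 3.2 The logit link and self-decomposability

An ignored variable flattens the response curve, so $K_1$ appears to allow deviations in one direction only. For the logistic function, however,
$$
t\,h'(t)+\int_0^\infty\frac{h(t+u)+h(t-u)-2h(t)}{4\sinh^2(u/2)}\,du=0. \tag{2}
$$
Indeed, the integrand equals $-h'(t)\sinh t/(\cosh t+\cosh u)$, and $\int_0^\infty(\cosh t+\cosh u)^{-1}du=t/\sinh t$.

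By (2), a steeper slope cancels a mixture of shifts of all sizes. Starting from this invisible mixture, one can remove shifts as well as add them. The restriction to one direction then disappears.

A distribution with characteristic function $\hat p$ is *self-decomposable* if, for every $b\in(0,1)$, $\hat p(s)$ is the product of $\hat p(bs)$ and a characteristic function. Equivalently, it is infinitely divisible with Lévy density $\kappa(u)/|u|$, where $\kappa$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$ (Sato, 1999, Corollary 15.11). This property underlies (2).

**Theorem 4.**

*(a) If $K_1=K_\infty$, then $h$ is self-decomposable.*

*(b) If $h$ is self-decomposable and $\kappa$ is strictly monotone on some interval, then $K_1=K_\infty$. The robust information is then $I_\infty$ whenever $\tau_n\gg n^{-1/4}$. This covers the logit, complementary log-log and Cauchy links.*

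### 3.3 The probit link

The normal distribution is self-decomposable with $\kappa=0$. Its invisible mixtures are normal, and when $\tau_n$ is small they have almost no mass at large shifts. Only their low-order moments can be perturbed by a detectable amount in both directions. For $h=\Phi$ and $m\ge1$, define
$$
K_m=\overline{K_1+\operatorname{span}\{h^{(j)}(\eta):1\le j\le 2m\}}.
$$
For $m=1$ this agrees with the earlier definition, since $h''(\eta)=-\eta h'(\eta)\in K_0$.

**Theorem 5.** *Let $h=\Phi$.*

*(a) If $m\ge1$ and $n^{-1/(4m)}\ll\tau_n\ll n^{-1/(4m+4)}$, the robust information is $I_m$.*

*(b) We have $I_m\downarrow I_\infty$. If $\tau_n=n^{-o(1)}$, the robust information is $I_\infty$.*

*(c) For each $m\ge1$ there is a polynomial $X$ in $\eta$ for which $I_m>I_{m+1}$. If $X$ is a function of $\eta$ that is not almost surely equal to a real-analytic function of $\eta$, then $I_m>I_\infty=0$ for all $m$. Infinitely many steps are then strict.*

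### 3.4 An example

Let $k=1$, let $Z^1$ be uniform on $[-1,1]$ and let $X=\mathbf 1_{\{Z^1>0\}}$. This is a regression discontinuity design with a parametric trend. Here $I_0>0$ and $I_\infty=0$.

With the probit link, effects of order $n^{-1/2}$ remain detectable if $\tau_n\le n^{-a}$ for some $a>0$, by Theorem 5 and monotonicity in $\tau$. With the logit link they cease to be detectable once $\tau_n\gg n^{-1/4}$. The next result gives the rate that replaces $n^{-1/2}$.

**Theorem 6.** *Consider this design with the logit link. Let $L_n=\log(2+\sqrt n\,\tau_n^2)$ and $0<\beta_n\le n^{-1/3}$. Then*
$$
\pi_n(\tau_n,\beta_n)\to
\begin{cases}\alpha&\text{if }\beta_n\ll\sqrt{L_n/n},\\ 1&\text{if }\beta_n\gg\sqrt{L_n/n}.\end{cases}
$$

In the proof, the ignored variable acts like a polynomial trend whose degree is of order $L_n$. The number of extra nuisance parameters thus diverges, but slowly.

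## 4 Taking into account ignored nuisance

We now construct a test that uses $h$, $\Gamma$ and $\tau_n$, but not $\gamma_0$, $\xi$ or the law of the covariates. It combines a confidence set for the nuisance, as in Berger and Boos (1994), with projection on a convex hypothesis, as in Goldenshluger et al. (2015). Fix any $\xi_0>0$, and put $n_0=\lceil n/\log n\rceil$ and $\varepsilon_n=n^{-1/2}(\log n)^3$.

1. From the first $n_0$ observations, compute least squares fits $\hat f\in\mathcal N(\tau_n)$ and $h(\tilde\gamma'Z)\in\mathcal N(0)$. In each case, minimize over a smallest $1/n$-net of the class in the supremum norm, on a ball containing the covariates. Put $\tilde\eta=\tilde\gamma'Z$ and $\tilde V=h(\tilde\eta)\{1-h(\tilde\eta)\}$.

2. Identify functions with their values at the observations $i>n_0$, and use the inner product $\langle f,g\rangle_n=n^{-1}\sum_{i>n_0}f_ig_i/\tilde V_i$. Define
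$$
\mathcal C_n=\{f\in\mathcal N(\tau_n):\|f-\hat f\|_n\le\varepsilon_n\},\qquad
\mathcal S_n=\{\delta'Zh'(\tilde\eta):\delta\in\mathbb R^{k+1}\}.
$$

3. Let $\bar f$ be the projection of $\tilde f=h(\tilde\eta+\xi_0X/\sqrt n)$ on $\overline{\operatorname{conv}}\,\mathcal C_n+\mathcal S_n$. Put $a=\tilde f-\bar f$. The score contributions are
$$
\nu_i=a_i(Y_i-\bar f_i)/\tilde V_i,\qquad i>n_0 .
$$

4. Let $T_1=\sum_i\nu_i$, and obtain $T_2,\dots,T_w$ by giving the $\nu_i$ independent uniform signs. Reject if $T_1$ exceeds the $\lceil(1-\alpha)w\rceil$-th smallest of $T_1,\dots,T_w$ and
$$
0<\max_i|a_i|\le\min(1,\sqrt n\|a\|_n)/\log n. \tag{3}
$$

Condition (3) prevents a single weight from dominating.

**Theorem 7.** *Let $w=w_n\to\infty$.*

*(a) The size of this test on $\mathcal N(\tau_n)$ is at most $\alpha+o(1)$.*

*(b) In the settings of Theorems 2(a), 2(b), 4(b), 5(a) and 5(b), suppose that the stated information $I$ is positive. Then the power against $\beta=\xi/\sqrt n$ tends to $\Phi(\xi\sqrt I-z_\alpha)$ for every $\xi>0$.*

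## Discussion

Robustness against misspecified variances is compatible with full local efficiency. In binary regression with $\tau_n\gg n^{-1/4}$, robustness against an independent ignored variable is compatible with efficiency in both directions only if $I_\infty=I_0$. The logit and probit links, although often treated as interchangeable, differ sharply in how the price depends on $\tau_n$.

Our null hypothesis restricts only the variance of $U$, and the lower bounds use variables that occasionally take large values. A bound on the range of $U$ gives a different problem. We have not computed the envelope exactly at the thresholds, or for non-binary responses. The test of Section 4 serves to show that the bounds are attainable. We have not studied its computation or its small-sample behaviour.

## Appendix A Lemmas

The letters $c$ and $C$ denote positive constants that may change between occurrences. By Assumption 1, each derivative $h^{(j)}$, $j\ge1$, is bounded on a narrower strip and tends to 0 at $\pm\infty$. By Assumption 2,
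$$
\delta'Z\in L^2(\eta)\quad\text{only if }\delta'Z\text{ is affine in }\eta. \tag{4}
$$
Otherwise $(\eta,\delta'Z)$ would have a density on $\mathbb R^2$ while being concentrated on a graph.

Call $g$ *attainable* if there are $f_n\in\mathcal N(\tau_n)$ with $\sqrt n(f_n-\mu)\to g$ uniformly on the support of $Z$. Call a cone attainable if it has a dense subset of attainable functions.

**Lemma 8.** *If $K$ is attainable, then $\limsup_n\pi_n(\tau_n,\xi/\sqrt n)\le\Phi(\xi\sqrt{I(K)}-z_\alpha)$. The cone $K_0$ is always attainable, and $K_1$ is attainable if $\tau_n\gg n^{-1/4}$. For $h=\Phi$, the cone $K_m$ is attainable if $\tau_n\gg n^{-1/(4m)}$.*

*Proof.* If $\sqrt n(f_n-\mu)\to g$ uniformly and $g$ is bounded, Taylor expansion shows that the log-likelihood ratio of $f_n$ to $\mu$ is
$$
\Delta_n(g)-\tfrac12\|g\|^2+o_{\mathbb P}(1),\qquad \Delta_n(g)=n^{-1/2}\sum_i g_i(Y_i-\mu_i)/V_i. \tag{5}
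$$
The alternative has this form with $g=\xi Xh'(\eta)$. By the Neyman–Pearson lemma and Le Cam's third lemma, each attainable $g$ bounds the limiting power by $\Phi(\|\xi Xh'(\eta)-g\|-z_\alpha)$. Minimizing over $g$ proves the first claim.

Now consider
$$
g=\delta'Zh'(\eta)+\sum_lb_l\{h(\eta+u_l)-h(\eta)\}
$$
with finitely many $b_l\ge0$. Take $\gamma=\gamma_0+\delta/\sqrt n$. Let $U=u_l$ with probability $b_l/\sqrt n$, and $U=0$ otherwise. Then $\mathbb EU^2=O(n^{-1/2})$, and the vanishing mean of $U$ can be moved into the intercept. This proves the claim for $K_1$. For $K_0$, take $U=0$.

For the probit link, we must also produce a term $\sum_{j=1}^{2m}a_jh^{(j)}(\eta)$. Put $\sigma=\min(\tau_n/2,1/\log n)$ and $\lambda=\sqrt{1+\sigma^2}$. By linear independence of the monomials on $[-1,1]$, there are bounded functions $q_j$ with
$$
\int x^iq_j(x)\,d\Phi(x)=j!\,\mathbf 1_{\{i=j\}},\qquad 0\le i\le2m,\quad 1\le j\le 2m.
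$$
Let $U/\sigma$ have density $1+n^{-1/2}\sum_ja_j\sigma^{-j}q_j$ with respect to $d\Phi$. This density tends uniformly to 1, since $\sqrt n\sigma^{2m}\to\infty$. Uniformly in $t$,
$$
\mathbb Eh(t+U)=h(t/\lambda)+n^{-1/2}\Big\{\sum_ja_jh^{(j)}(t)+O(\sigma)\Big\}.
$$
Take $\gamma=\lambda(\gamma_0+\delta/\sqrt n)$, replace $U$ by $u_l$ with probability $b_l/\sqrt n$, and centre as before. This gives the required limit. The variance is at most $\sigma^2\{1+o(1)\}+O(n^{-1/2})\le\tau_n^2$ for large $n$. ∎

For square-integrable $r$, put $\Psi_r(u)=\langle r,h(\eta+u)-h(\eta)\rangle$.

**Lemma 9.** *If $\Psi_r$ vanishes on an interval, then $r\perp L^2(\eta)$.*

*Proof.* By analyticity, $\Psi_r$ vanishes on $\mathbb R$. The signed measure $M(dt)=\mathbb E(r/V;\eta\in dt)$ therefore satisfies $\int h'(t+u)M(dt)=0$ for all $u$. The Fourier transform of $h'$ is nonzero near 0, so that of $M$ vanishes near 0. The latter is entire, because $M$ has compact support. Hence $M=0$. ∎

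Let $\psi(u)=\max\{-1,\min(1,u)\}$. For $m\ge0$, define
$$
e_{m,u}(t)=\psi(u)^{-2m-2}\Big\{h(t+u)-\sum_{j=0}^{2m+1}\psi(u)^jh^{(j)}(t)/j!\Big\},
$$
extended by continuity to $u\in[-\infty,\infty]$. In particular, $e_{m,0}=h^{(2m+2)}/(2m+2)!$. These functions of $t$ are analytic and uniformly bounded on a strip. They depend continuously on $u$, uniformly for $t$ in a compact interval.

For $a\in\mathbb R^{2m+1}$ and a finite nonnegative measure $\rho$ on $[-\infty,\infty]$ with mass $|\rho|$, put
$$
F_{a,\rho}=\sum_{j=1}^{2m+1}a_jh^{(j)}+\int e_{m,u}\,\rho(du).
$$
This function is analytic. By dominated convergence,
$$
F_{a,\rho}(-\infty)=\rho\{\infty\},\qquad F_{a,\rho}(\infty)=-\rho\{-\infty\}. \tag{6}
$$

**Lemma 10.** *Let $h=\Phi$ and $m\ge1$, and let $D_m$ be the set of all $F_{a,\rho}(\eta)$. Then*
$$
\|F_{a,\rho}(\eta)\|\ge c(|a|+|\rho|). \tag{7}
$$
*Moreover, $K_m=K_0+D_m$ and $K_m\cap L^2(\eta)=D_m$.*

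*Proof.* The set $\{|a|+|\rho|=1\}$ is compact under weak convergence of $\rho$, and $F_{a,\rho}(\eta)$ is continuous on it. For (7) it thus suffices to show that $F_{a,\rho}(\eta)=0$ forces $a=0$ and $\rho=0$.

If $F_{a,\rho}(\eta)=0$, then $F_{a,\rho}=0$ on $\mathbb R$ by analyticity, and $\rho\{\pm\infty\}=0$ by (6). Take the Fourier transform of $F'_{a,\rho}$ and divide by $e^{-s^2/2}$. For all real $s$,
$$
\sum_ja_j(is)^j+\int\Big\{e^{isu}-\sum_{j=0}^{2m+1}\frac{(is\psi(u))^j}{j!}\Big\}\frac{\rho(du)}{\psi(u)^{2m+2}}=0 .
$$
A central difference of order $2m+2$ at $s=0$, with step $v$, removes the polynomial terms and leaves
$$
\int\{2\sin(vu/2)/\psi(u)\}^{2m+2}\rho(du)=0.
$$
At $u=0$ the integrand is $v^{2m+2}$. Taking $v=1$ and $v=\sqrt2$ gives $\rho=0$, and then $a=0$.

By (7) and the same compactness, $D_m$ is closed. By (4), $K_0$ is the sum of $\operatorname{span}\{h'(\eta),h''(\eta)\}\subset D_m$ and a finite-dimensional space meeting $L^2(\eta)$ only in 0. Hence $K_0+D_m$ is closed and meets $L^2(\eta)$ in $D_m$. It contains the generators of $K_m$, so it contains $K_m$.

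Conversely, $K_m$ contains $|u|^{-2m-1}\{h(\eta+u)-\sum_{j=0}^{2m}u^jh^{(j)}(\eta)/j!\}$. Letting $u\to0$ from either side gives $\pm h^{(2m+1)}(\eta)\in K_m$. Thus $K_m$ contains every $e_{m,u}(\eta)$, and hence $K_0+D_m$. ∎

The next lemma is the converse of Lemma 8.

**Lemma 11.** *Fix $C_0$ and let $\mathcal B_n=\{f\in\mathcal N(\tau_n):\|f-\mu\|\le C_0\varepsilon_n\}$. Uniformly over $f\in\mathcal B_n$, we have $\sup|f-\mu|=O(n^{-c})$ on the support of $Z$, and*
$$
\operatorname{dist}(f-\mu,K)=o(n^{-1/2}) \tag{8}
$$
*in each of the following cases:*

- *$K=K_\infty$;*
- *$K=K_0$ and $\tau_n\ll n^{-1/4}$;*
- *$K=K_1$ and $\tau_n\ll n^{-1/8}$;*
- *$h=\Phi$, $K=K_m$ and $\tau_n\ll n^{-1/(4m+4)}$.*

*Proof.* We use the following result on propagation of smallness (Apraiz et al., 2014, Theorem 4). Suppose that the derivatives of $F$ of each order $j\ge0$ are bounded by $C^{j+1}j!$ on a ball of radius $2R$. Let $E$ be a subset of positive measure of the concentric ball $B$ of radius $R$. Then $\sup_B|F|\le C'(\int_E|F|)^\vartheta$, with $C',\vartheta>0$ independent of $F$.

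Regard $f-\mu$ as a function on $\mathbb R^k$. Cauchy's estimates give the derivative bounds. Take $B$ centred at 0 and containing the support, and let $E$ be a set on which the covariate density is bounded away from 0. We obtain $\sup_B|f-\mu|=O(n^{-c})$. Since second derivatives are bounded, interpolation gives $\sup_B|\nabla f-\nabla\mu|=O(n^{-c})$ with a smaller $c$.

*The cone $K_\infty$.* Write the slope part of $\gamma_0$ as $b_0\theta$, where $|\theta|=1$ and $b_0>0$. Decompose $z\in\mathbb R^k$ as $s\theta+y$ with $y\perp\theta$. On $B$ we have $\partial_sf=b_0h'(\eta)+O(n^{-c})$, which is nonzero for large $n$. The gradient of $f$ has a fixed direction, so $\nabla_yf=\delta\,\partial_sf$ for some constant vector $\delta\perp\theta$. The mean value theorem gives
$$
f(z)=H(\eta)+b_0\,\delta'y\,h'(\eta)+O(|\delta|n^{-c}),\qquad H(\eta):=f(s\theta). \tag{9}
$$
By (4), the second term is at distance at least $c|\delta|$ from $L^2(\eta)$. Hence $|\delta|=O(\varepsilon_n)$ and $\|H(\eta)-\mu\|=O(\varepsilon_n)$. The remainder in (9) is therefore $o(n^{-1/2})$, which proves (8) for $K_\infty$.

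*The cones $K_0$ and $K_1$.* Let $f$ be given by $(\gamma,U)$. Because $\mathbb EU=0$, the function $\mathbb Eh(t+U)-h(t)$ and its derivative are $O(\tau_n^2)$. Also, $h'$ is bounded below on compact sets and $\mathbb EZZ'$ is invertible. Consequently
$$
|\gamma-\gamma_0|\le Cd_n,\qquad d_n:=\varepsilon_n+\tau_n^2, \tag{10}
$$
and
$$
f-\mu=(\gamma-\gamma_0)'Zh'(\eta)+\mathbb E_U\{h(\eta+U)-h(\eta)\}+O(d_n^2).
$$
The second term lies in $K_1$ and is $O(\tau_n^2)$. This proves both cases.

*The probit cones.* By (9), it suffices to treat $H(\eta)-\mu$. By (10), $H(t)=\mathbb E\Phi(b_1+b_2t+U)$ with $|b_1|+|b_2-1|\le Cd_n$. Let $\lambda=\max(1,b_2)$, and let $N$ be an independent standard normal variable. Define
$$
U_0=\sqrt{\lambda^2-1}\,N,\qquad U_1=(\lambda/b_2)(b_1+U)+\sqrt{\lambda^2/b_2^2-1}\,N .
$$
Then $\Phi(t)=\mathbb E\Phi(\lambda t+U_0)$ and $H(t)=\mathbb E\Phi(\lambda t+U_1)$. Expand both expectations using the definition of $e_{m,u}$. Since $\mathbb EU_0^{2m+2}=O(d_n^{m+1})=o(n^{-1/2})$,
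$$
H(\eta)-\mu=F_{a,\rho}(\lambda\eta)+o(n^{-1/2})
$$
for some $a$, where $\rho(du)=\psi(u)^{2m+2}\,\mathbb P(U_1\in du)$.

Replacing $\lambda\eta$ by $\eta$ changes the right side by at most $Cd_n(|a|+|\rho|)$. Thus (7) gives $|a|+|\rho|=O(\varepsilon_n)$, and the change is $O(d_n\varepsilon_n)=o(n^{-1/2})$. Finally, $F_{a,\rho}(\eta)\in K_m$ by Lemma 10. ∎

## Appendix B Proofs of the results

**Proof of Proposition 1.** Sufficiency is a direct calculation. For necessity, let $U=u$ with probability $p$ and $U=0$ otherwise. Differentiating at $p=0$ shows that $\{h(t+u)-h(t)\}/h'(t)$ is affine in $t$. So is its derivative in $u$, which is $h'(t+u)/h'(t)$. A positive affine function on $\mathbb R$ is constant. Hence $h'(t+u)h'(0)=h'(t)h'(u)$, and $h'(t)=h'(0)e^{Ct}$ for some real $C$. ∎

We next analyse the test, since the envelope results depend on it.

**Proof of Theorem 7.** Every element of $\mathcal N(\tau_n)$ has the form $H(\gamma'z)$, with $H$ analytic and uniformly bounded on a strip. On a compact interval, its Chebyshev coefficients decay geometrically. The $1/n$-net therefore has log-cardinality $O(\log^2n)$.

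For bounded responses with regression function $f^*$, least squares over a finite bounded class $\mathcal F$ has expected squared $L^2$ error at most
$$
C\Big\{\min_{f\in\mathcal F}\|f-f^*\|^2+(1+\log|\mathcal F|)/n_0\Big\}
$$
(Györfi et al., 2002, Theorem 7.1). Thus, uniformly over the null, the true $f$ satisfies $\|\hat f-f\|_n=o_{\mathbb P}(\varepsilon_n)$. It lies in $\mathcal C_n$ with probability tending to 1.

*Level.* Condition on the first $n_0$ observations and all covariates. Suppose that $f\in\mathcal C_n$ and that (3) holds. The projection property gives
$$
\sum_i\mathbb E\nu_i=n\langle a,f-\bar f\rangle_n\le0.
$$
We have $|\nu_i|\le C|a_i|$. Since $\Gamma$ and $\tau_n$ are bounded, $f$ stays away from 0 and 1, so $\operatorname{var}\nu_i\ge ca_i^2$. By (3) and the Berry–Esseen theorem, the centred and standardized $T_1$ is asymptotically normal, uniformly over the null.

Chebyshev's inequality gives $\sum\nu_i^2/\sum\mathbb E\nu_i^2\to1$ in probability. Applying the Berry–Esseen theorem to the random signs, and using $w_n\to\infty$, shows that the critical value is $\{z_\alpha+o_{\mathbb P}(1)\}(\sum\mathbb E\nu_i^2)^{1/2}$. Since $\mathbb E\nu_i^2\ge\operatorname{var}\nu_i$ and $z_\alpha>0$, part (a) follows.

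*Power.* Let $K\supset K_0$ satisfy (8), with $I=I(K)>0$. We prove two statements.

(P1) If $\xi=\xi_0$, the power is at least $\Phi(\xi\sqrt I-z_\alpha)-o(1)$.

(P2) If $K$ is also attainable, the power tends to $\Phi(\xi\sqrt I-z_\alpha)$ for every $\xi>0$.

Under the alternative, the least squares bound shows that $\|\hat f-\mu\|_n$ and $|\tilde\gamma-\gamma_0|$ are $o_{\mathbb P}(\varepsilon_n)$. Bernstein's inequality and a union bound over the net give, with probability tending to 1,
$$
\|f-\mu\|^2\le C\|f-\mu\|_n^2+C(\log n)^2/n\quad\text{for all }f\in\mathcal N(\tau_n).
$$
Hence $\mu\in\mathcal C_n\subset\mathcal B_n$ with probability tending to 1, for a suitable $C_0$.

Let $r$ be the residual of $Xh'(\eta)$ after projection on $K$. Then $\|r\|^2=\langle r,Xh'(\eta)\rangle=I$, $r\perp K_0$, and $\langle r,g\rangle\le0$ on $K$. By (8), $\langle r,f-\mu\rangle\le o(n^{-1/2})$ uniformly on $\mathcal B_n$.

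This bound transfers to $\langle\cdot,\cdot\rangle_n$ on $\mathcal C_n$. Replacing $\tilde V$ by $V$ costs $O_{\mathbb P}(\varepsilon_n^2)$. The functions $r(f-\mu)/V$, $f\in\mathcal B_n$, are bounded by $Cn^{-c}|r|$. Symmetrization and Hoeffding's inequality on the net therefore bound their centred empirical means uniformly by $O_{\mathbb P}(n^{-1/2-c}\log n+n^{-1})$.

Let $r_n$ be the residual of $r$ after empirical projection on $\mathcal S_n$. Since $r\perp K_0$, we have $\|r_n-r\|_n=O_{\mathbb P}(\varepsilon_n)$. By linearity, $\langle r_n,\bar f-\mu\rangle_n\le o_{\mathbb P}(n^{-1/2})$. Moreover,
$$
\tilde f=\mu+n^{-1/2}\xi_0Xh'(\eta)+(\tilde\gamma-\gamma_0)'Zh'(\tilde\eta)+O_{\mathbb P}(\varepsilon_n^2). \tag{11}
$$
It follows that
$$
\langle r_n,\sqrt n\,a\rangle_n\ge\xi_0I-o_{\mathbb P}(1),\qquad \sqrt n\|a\|_n\ge\xi_0\sqrt I-o_{\mathbb P}(1). \tag{12}
$$
Also $\sqrt n\|a\|_n=O_{\mathbb P}(1)$, by (11) and $\mu\in\mathcal C_n$.

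Write $\bar f=g+s$ with $g\in\overline{\operatorname{conv}}\,\mathcal C_n$ and $s\in\mathcal S_n$. Then $\max_i|g_i-\mu_i|=O(n^{-c})$ by Lemma 11. Further, $\|s\|_n=O_{\mathbb P}(\varepsilon_n)$, so the coefficients of $s$ are $O_{\mathbb P}(\varepsilon_n)$. Thus $\max_i|a_i|$ and $\max_i|\bar f_i-\mu_i|$ are $O_{\mathbb P}(n^{-c})$, and (3) holds with probability tending to 1.

Conditionally, both $\sum\operatorname{var}\nu_i$ and $\sum\mathbb E\nu_i^2$ now equal $n\|a\|_n^2\{1+o_{\mathbb P}(1)\}$. By (11) and $a\perp\mathcal S_n$,
$$
\sum_i\mathbb E\nu_i=n\|a\|_n^2+(\xi-\xi_0)\langle\sqrt n\,a,Xh'(\eta)\rangle_n+o_{\mathbb P}(1). \tag{13}
$$
The normal approximations used for the level, together with (12), give (P1).

If $g$ is attainable, its approximating sequence lies in $\mathcal C_n$ with probability tending to 1. Then (11) gives $\sqrt n\|a\|_n\le\|\xi_0Xh'(\eta)-g\|+o_{\mathbb P}(1)$. For attainable $K$ we obtain $\sqrt n\|a\|_n\le\xi_0\sqrt I+o_{\mathbb P}(1)$. With (12), this yields $\|\sqrt n\,a-\xi_0r\|_n\to0$ in probability. The mean (13) tends to $\xi\xi_0I$ and the variance to $\xi_0^2I$, proving (P2).

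In each setting of part (b), the relevant cone is attainable and satisfies (8). This follows from Lemmas 8 and 11 and the two cone identities established in the proofs of Theorems 4(b) and 5(b), which do not use the test. ∎

**Proof of Theorem 2.** Lemma 8 gives the upper bounds on $\pi_n$. For the lower bounds, use Lemma 11 and (P1) with $\xi_0=\xi$. Multiplying the rejection probability by a factor $1-o(1)$ makes the level at most $\alpha$ for each $n$. If the information is zero, use the test that rejects with probability $\alpha$. ∎

**Proof of Corollary 3.** Let $r_0$ be the residual of $Xh'(\eta)$ after projection on $K_0$. Consider the parametric null sequence with direction $\xi\{Xh'(\eta)-r_0\}\in K_0$. Let $R_n$ be the likelihood ratio of the alternative to this sequence. Let $\phi_n^*$ be the Neyman–Pearson test, with threshold $t_n$.

By (5), the given tests $\phi_n$ have the same limiting power as $\phi_n^*$. Hence the null expectation of the nonnegative variable $(\phi_n^*-\phi_n)(R_n-t_n)$ tends to 0. Since $R_n$ has a continuous limit law,
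$$
\phi_n-\mathbf 1\{\Delta_n(r_0)>z_\alpha\sqrt{I_0}\}\to0
$$
in probability. By contiguity, this holds under every sequence in (5).

Since $I_1<I_0$, some $g\in K_1$ has $\langle r_0,g\rangle>0$, and we can take $g$ of the form used in Lemma 8. For each $b>0$, the function $bg$ is attainable. Along the corresponding null sequence, the rejection probability tends to $\Phi(b\langle r_0,g\rangle/\sqrt{I_0}-z_\alpha)$. Let $b\to\infty$.

Finally, if $I_1=I_0$ for both $X$ and $-X$, then $r_0\perp K_1$. Lemma 9 gives $r_0\perp K_\infty$, so $I_\infty=I_0$. ∎

**Proof of Theorem 4.** Let $\hat p$ be the characteristic function of $h$. To a Lévy exponent
$$
\chi(s)=ib_1s-\tfrac12\sigma^2s^2+\int\{e^{isu}-1-is\psi(u)\}\Lambda(du)
$$
associate the operator
$$
Ah(t)=-b_1h'(t)+\tfrac12\sigma^2h''(t)+\int\{h(t-u)-h(t)+\psi(u)h'(t)\}\Lambda(du).
$$
As tempered distributions, $(Ah)'$ and $(th')'$ have Fourier transforms $\chi\hat p$ and $-s\hat p'$.

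(a) Let $\mathcal E$ be the set of all $\int e_{0,u}(\eta)\rho(du)$ with $|\rho|=1$. It is compact and convex. If it were disjoint from $K_0$, then $K_0+[0,\infty)\mathcal E$ would be a closed, $\sigma$-compact convex cone containing $K_1$. By Baire's theorem, such a set cannot contain the infinite-dimensional closed subspace $K_\infty$.

Thus $\mathcal E$ meets $K_0$. By (4) and analyticity, $F_{a,\rho}(t)+b\,th'(t)=0$ on $\mathbb R$ for some $a,b\in\mathbb R$ and $|\rho|=1$, with $m=0$. Since $h'$ is integrable, $th'(t)$ cannot have a nonzero limit at $\pm\infty$. Hence (6) gives $\rho\{\pm\infty\}=0$.

It follows that $F_{a,\rho}=Ah$ for a Lévy exponent $\chi$ with $(\sigma,\Lambda)\ne(0,0)$. Differentiation and Fourier transformation give $b\,s\hat p'=\chi\hat p$. If $b=0$, then $\chi$ would vanish near 0, which is impossible. So $\hat p$ solves a linear differential equation on each open half-line, and
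$$
\hat p(s)=\hat p(\lambda s)\exp\Big\{b^{-1}\int_\lambda^1\chi(vs)\,\frac{dv}v\Big\},\qquad0<\lambda<1 .
$$
If $b<0$, then $|\hat p(s)|\ge|\hat p(\lambda s)|\to1$ as $\lambda\to0$. This is impossible for a law with a density. Thus $b>0$, and the exponential factor is an infinitely divisible characteristic function.

(b) A self-decomposable law satisfies $\hat p(s)=\exp\{\int_0^1\chi(vs)\,dv/v\}$, where $\chi$ is a Lévy exponent whose measure $\Lambda$ has tail function $\kappa$ on each half-line (Sato, 1999, Section 17). Hence $s\hat p'=\chi\hat p$ away from 0. The identity also holds in the sense of distributions, since $s\hat p(s)$ is continuous. Therefore $th'(t)+Ah(t)$ is constant. The constant is zero, because $Ah(t)\to0$ as $t\to\infty$ and $h'$ is integrable.

Let $r$ belong to the polar cone of $K_1$. Then $r\perp K_0$, $\Psi_r\le0$ and $\Psi_r(0)=0$. Pairing $r$ with $\eta h'(\eta)+Ah(\eta)=0$ gives
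$$
\tfrac12\sigma^2\Psi_r''(0)+\int\Psi_r(-u)\Lambda(du)=0 .
$$
Both terms are nonpositive. Thus $\Psi_r(-u)=0$ on the support of $\Lambda$, which contains an interval. By Lemma 9, $r\perp K_\infty$. The bipolar theorem gives $K_1=K_\infty$, and Theorem 2(c) gives (1).

For the logistic law, $\kappa(u)=1/(e^{|u|}-1)$. For $h(t)=1-\exp(-e^t)$, the same formula holds for $u<0$, and $\kappa(u)=0$ for $u>0$. For the Cauchy law, $\kappa(u)=1/(\pi|u|)$. ∎

**Proof of Theorem 5.** Part (a) follows from Lemmas 8 and 11 and (P1), as in the proof of Theorem 2.

For (b), note that $h^{(j)}/h'$ is a polynomial of degree $j-1$. Since $\eta$ is bounded, the $h^{(j)}(\eta)$ span a dense subspace of $L^2(\eta)$. Thus $K_\infty=\overline{\bigcup_mK_m}$ and $I_m\downarrow I_\infty$. If $\tau_n=n^{-o(1)}$, then every $K_m$ is attainable, and hence so is $K_\infty$. Conclude as in (a).

For (c), inequality (7) implies $-e_{m,0}(\eta)\notin D_m$. By Lemma 10, $X=-h^{(2m+2)}(\eta)/h'(\eta)$ therefore has $I_m>0=I_{m+1}$. If $X$ is any function of $\eta$, then $I_\infty=0$. If also $I_m=0$, then $Xh'(\eta)\in D_m$, so $X$ is almost surely an analytic function of $\eta$. ∎

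**Proof of Theorem 6.** *Small effects.* For $1<\lambda\le2$, the bridge density of Wang and Louis (2003),
$$
p_\lambda(u)=\frac{\sin(\pi/\lambda)}{2\pi\{\cosh(u/\lambda)+\cos(\pi/\lambda)\}},
$$
has variance $\pi^2(\lambda^2-1)/3$ and satisfies $\int h(\lambda t+u)p_\lambda(u)\,du=h(t)$. On a fixed compact set, $p_\lambda\ge c(\lambda-1)$.

We claim that for every integer $d\ge1$ there is a function $q$, supported in a fixed compact set, with
$$
\int q=0,\qquad|q|\le e^{C_1d},\qquad\Big\|\int h(\lambda\eta+u)q(u)\,du-Xh'(\eta)\Big\|\le Cd^{-1/2}. \tag{14}
$$
The constants do not depend on $d$ or $\lambda$, and we take $C_1\ge1$.

Put $x=e^{\lambda\eta}$, and let $x_1$ be an upper bound for $x$, uniform in $\lambda$. As a function of $x$, $Xh'(\eta)/x$ has bounded variation, so its Chebyshev coefficients are $O(1/j)$. Its partial sum $P_1$ of degree $d-1$ has $L^2$ error $O(d^{-1/2})$ and is bounded by $e^{Cd}$ on any fixed compact set.

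Let $s_j=8x_1\{1+j/(2d)\}$ for $0\le j\le2d$, and let $Q(x)=\prod_j(1+x/s_j)$. Let $P_2$ be the truncation of $Q$ to degree $d$. On $[0,x_1]$ we have $Q\ge1$ and $|Q-P_2|\le2^{2d+1}8^{-d-1}\le2^{-d}$. Hence $xP_1P_2/Q$ approximates $Xh'(\eta)$ with $L^2$ error $O(d^{-1/2})$. By partial fractions,
$$
\frac{xP_1(x)P_2(x)}{Q(x)}=\sum_jb_j\,h(\lambda\eta-\log s_j),\qquad b_j=\frac{P_1(-s_j)P_2(-s_j)}{Q'(-s_j)}.
$$
Letting $x\to\infty$ gives $\sum_jb_j=0$. Further,
$$
|P_2(-s_j)|\le3^{2d+1},\qquad|Q'(-s_j)|\ge c\,j!\,(2d-j)!\,(4d)^{-2d}\ge e^{-Cd}.
$$
Thus $\sum_j|b_j|\le e^{C_2d}$. Spread each mass $b_j$ uniformly over an interval of length $e^{-(C_2+1)d}$ around $-\log s_j$. This proves (14).

Now let $\beta_n\ll\sqrt{L_n/n}$ and take $d=\lfloor L_n/(2C_1)\rfloor$. Along indices with $d=0$ we have $\beta_n=o(n^{-1/2})$, and we put $f_n=\mu$.

Along the other indices, $\sqrt n\tau_n^2$ is bounded away from 0 and $\beta_ne^{C_1d}=o(\tau_n^2)$. Take $\lambda=1+c\tau_n^2$ with $c$ small. For large $n$, $p_\lambda+\beta_nq$ is a density with second moment at most $\tau_n^2$ and mean tending to 0. With coefficient $\lambda\gamma_0$, and the mean moved into the intercept, it defines some $f_n\in\mathcal N(\tau_n)$.

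In both cases $\sqrt n\|f_n-h(\eta+\beta_nX)\|\to0$. The total variation distance between the two laws of the sample tends to 0, so $\pi_n\to\alpha$.

*Large effects.* Take $d=\lceil C_3L_n\rceil$ with $C_3$ large. Let $r$ be the residual of $Xh'(\eta)$ after projection on $\{h'(\eta)P(Z^1):\deg P\le d\}$. The squared orthonormal Legendre coefficients of the step function are of order $j^{-2}$ for odd $j$. Hence $\|r\|^2\ge c/d$. Reject if
$$
\Big|n^{-1}\sum_iZ_i(Y_i-\mu_i)\Big|\le n^{-1/4}
\quad\text{and}\quad
S:=n^{-1/2}\Delta_n(r)>\beta_n\|r\|^2/2 .
$$
Under every regression function, $S$ has standard deviation $O(\|r\|/\sqrt n)=o(\beta_n\|r\|^2)$. Under the alternative, $\mathbb ES=\beta_n\|r\|^2+O(\beta_n^2\|r\|)$. Since $\beta_n\le n^{-1/3}$, both conditions then hold with probability tending to 1.

Consider $f\in\mathcal N(\tau_n)$ with coefficient $\gamma$. If $|\mathbb EZ(f-\mu)|>2n^{-1/4}$, the first condition fails with probability tending to 1, uniformly in $f$. Otherwise $|\gamma-\gamma_0|\le C(n^{-1/4}+\tau_n^2)$, because
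$$
(\gamma-\gamma_0)'\,\mathbb EZ\{h(\gamma'Z)-\mu\}\ge c|\gamma-\gamma_0|^2 .
$$
The function $(f-\mu)/h'(\eta)-(\gamma-\gamma_0)'Z$ is then analytic in $Z^1$ on a fixed complex neighbourhood of $[-1,1]$. By Taylor expansion, it is bounded there by $C(n^{-1/2}+\tau_n^2)$. It is therefore within
$$
C(n^{-1/2}+\tau_n^2)e^{-cd}\le Cn^{-1/2}
$$
of a polynomial of degree $d$ on $[-1,1]$. Thus $|\mathbb ES|\le C\|r\|/\sqrt n$, and Chebyshev's inequality shows that the size tends to 0. ∎
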